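# A Square-Root Law for Influence Maximization from Pairwise Reachabilities in Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well $K$ seeds can be chosen in a social network from *pairwise reachabilities*, the probabilities that one user, seeded alone, influences another. Vaswani et al. (2017) introduced this parametrization, with a surrogate objective that is within a factor $K$ of the true spread. We show that for the independent cascade model on undirected networks the right factor is $\Theta(\sqrt K)$. We give a surrogate that is within $\sqrt{6K}$ of the spread on every graph, and a greedy algorithm that is within $6\sqrt K$ of the optimum under any matroid constraint. We then prove two lower bounds of the same order. No surrogate computed from the exact reachabilities of the seeds can guarantee a factor better than $\sqrt K/2$. No algorithm that knows the graph, and every reachability up to relative error $\varepsilon$, can guarantee a factor better than $\sqrt{1+\varepsilon K}$.

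## 1. Introduction

In influence maximization (IM), a marketer gives a product to $K$ seed users and wants word of mouth to carry it to as many people as possible. Standard algorithms need the parameters of a diffusion model, which are rarely available. Vaswani et al. (2017) proposed to work with pairwise reachabilities instead. Their surrogate credits each user with the largest probability that any one seed reaches that user, and their bandit algorithm learns to maximize it.

This surrogate may capture only a $1/K$ fraction of the spread, and their regret guarantee is scaled accordingly. The difficulty is overlap. Two seeds that each reach a user with probability $0.01$ may do so in the same cascades or in different ones. Overlap involves three nodes, while reachabilities involve only two.

On an undirected network, however, two seeds that reach the same user also reach each other. So the reachabilities *among the seeds* carry information about overlap. We determine how much they carry.

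We first show that the spread is within a factor $\sqrt{6K}$ of a quantity computed from the $K$ individual spreads and the $K\times K$ matrix of reachabilities among the seeds (Section 3). This is an inequality for bond percolation on an arbitrary finite graph, and it does not depend on the number of nodes. We then give a greedy algorithm that attains the same order and tolerates estimation error (Section 4). The original surrogate, in contrast, can lose the full factor $K$ on undirected networks.

Finally, we construct networks showing that $\sqrt K$ cannot be improved (Section 5). One construction applies to surrogates with exact inputs. The other applies to arbitrary algorithms with inputs of any fixed relative accuracy. All proofs are in the appendices.

## 2. Influence Maximization

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $n$ nodes. In a *symmetric independent cascade (IC) model*, each edge $e$ is *live* independently with probability $q_e\in[0,1]$. A node is influenced if a live path joins it to the seed set. The influenced set has the same law as in the directed IC model (Kempe et al., 2003) with equal probabilities in the two directions, because a cascade tests each pair of neighbours at most once.

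The components of the live graph are called *clusters*, and $C_v$ denotes the cluster of $v$. We write $v\leftrightarrow S$ if $C_v\cap S\ne\emptyset$, and define
$$F(S,v)=\mathbb P(v\leftrightarrow S),\qquad F(S)=\sum_{v\in\mathcal V}F(S,v).$$
The feasible seed sets form a family $\mathcal C$ of sets of size at most $K$, and $S^*$ maximizes $F$ over $\mathcal C$.

The pairwise reachabilities are $p^*_{u,v}=F(\{u\},v)$, and $P$ is the matrix with these entries. For $\mathbf x\in\mathbb R^{\mathcal V}$, write $\mathbf x(C)=\sum_{u\in C}x_u$. Expanding the square gives
$$\|\mathbf x\|_P^2:=\mathbf x^\top P\mathbf x=\mathbb E\sum_{\text{clusters }C}\mathbf x(C)^2. \tag{1}$$
Hence $P$ is positive semi-definite, as observed by Aizenman and Newman (1984). Its entries are nonnegative and its diagonal entries are $1$, so $\|\mathbf x\|_P\ge\|\mathbf x\|_2$ for $\mathbf x\ge0$.

## 3. Surrogate Objective

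A *surrogate* is a set function that is at most $F$ in every symmetric IC model. Its *approximation factor* $\rho$ is its maximum over $\mathcal C$ divided by $F(S^*)$. Vaswani et al. (2017) use
$$f(S,p^*)=\sum_{v\in\mathcal V}\max_{u\in S}p^*_{u,v}$$
and prove that $\rho\ge1/K$.

We replace the best single seed by the best nonnegative combination of seeds. For a set of targets $Z\subseteq\mathcal V$, let $F_Z(S)=\sum_{v\in Z}F(S,v)$ and $\chi^Z_u=\sum_{v\in Z}p^*_{u,v}$. For nonempty $S$, define
$$g_Z(S)=\max\left\{\frac{\langle\mathbf x,\boldsymbol\chi^Z\rangle}{\|\mathbf x\|_P}:\ \mathbf x\ge0,\ \mathbf x\neq0,\ \operatorname{supp}\mathbf x\subseteq S\right\}. \tag{2}$$
We omit $Z$ when $Z=\mathcal V$. If $Z=\{v\}$ and $\mathbf x$ is restricted to coordinate vectors, (2) is the term of $f$ for the target $v$.

The function $g_Z$ is monotone in $S$. Its square is the maximum of $2\langle\mathbf x,\boldsymbol\chi^Z\rangle-\|\mathbf x\|_P^2$ over $\mathbf x\ge0$ supported on $S$, which is a convex quadratic program in $|S|$ variables.

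**Theorem 1.** *For any symmetric IC model, any nonempty $S\subseteq\mathcal V$ and any $Z\subseteq\mathcal V$,*

1. $g_Z(S)\le\sqrt3\,F_Z(S)$,
2. $F_Z(S)\le\sqrt{2|S|-1}\;g_Z(S)$.

*In particular, $g/\sqrt3$ is a surrogate with $\rho\ge1/\sqrt{6K}$ for every family $\mathcal C$.*

Theorem 1 uses the independence of the edges, and symmetry of $P$ alone would not suffice. To see this, consider the complete graph on $S\cup\{v\}$, with $|S|=K$ and edge probability $q\to0$. All off-diagonal reachabilities equal some $p\sim q$, and $F(S,v)\sim Kp$. A model that joins all the nodes with probability $p$, and otherwise joins none, has the same matrix $P$ but has $F(S,v)=p$.

We now sketch the proof, which is given in Appendix A. For the first part, we find a live path from $v$ to $S$ whose deletion leaves a third of the squared weight of $C_v$. The path and the remaining pieces occur disjointly, so their probabilities can be separated. For the second part, we evaluate (2) at the vector of marginal contributions of the seeds. This shows that some seed can be removed while reducing $F_Z^2$ by at most $2g_Z^2$.

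## 4. Algorithm

Reachabilities have to be estimated, so we allow errors in the input. Errors also arise from low-dimensional features. If every $q_e<1$, then with positive probability all clusters are singletons, and (1) shows that $P$ has full rank. The linear generalization model of Vaswani et al. (2017) with $d<n$ features can then hold only approximately.

We assume that the estimate $\hat p$ satisfies
$$p^*_{u,v}\le\hat p_{u,v}\le\Gamma p^*_{u,v}+\delta\qquad\text{for all }u,v, \tag{3}$$
where $\Gamma\ge1$ and $\delta\ge0$. Algorithm 1 keeps a residual value $r_u$ for each node. After selecting a seed, it discounts every node in proportion to its reachability from that seed.

> **Algorithm 1: Reachability Discount**
>
> **Input:** estimates $\hat p$, and a matroid $\mathcal C$ of rank $K\ge1$.
>
> 1. Set $\hat S\leftarrow\emptyset$, $\mathbf x\leftarrow0$, and $r_u\leftarrow\sum_v\hat p_{u,v}$ for all $u$.
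> 2. For $k=1,\dots,K$:
>    - Choose $u_k$ maximizing $r_u$ over $u\notin\hat S$ with $\hat S\cup\{u\}\in\mathcal C$.
>    - Add $u_k$ to $\hat S$ and set $x_{u_k}\leftarrow\max\{r_{u_k},0\}$.
>    - Set $r_w\leftarrow r_w-x_{u_k}\hat p_{u_k,w}$ for all $w$.
> 3. Return $\hat S$.

Given the row sums of $\hat p$, the algorithm uses $O(nK)$ arithmetic operations and independence tests. It does not need the graph, $\Gamma$ or $\delta$.

**Theorem 2.** *For any symmetric IC model and any $\hat p$ satisfying (3), the output of Algorithm 1 satisfies*
$$F(S^*)\le6\sqrt K\,(\Gamma+K\delta)\left(\Gamma F(\hat S)+n\delta\sqrt K\right).$$
*In particular, if $\delta=0$, then $F(\hat S)\ge F(S^*)/(6\Gamma^2\sqrt K)$.*

The proof is in Appendix B. A sharper analysis of $f$ could not give such a guarantee, as the following result (proved in Appendix E) shows.

**Proposition 1.** *For any $K\ge2$ and $\gamma>0$, there is a symmetric IC model in which every maximizer $\tilde S$ of $f(\cdot,p^*)$ over $\{S:|S|\le K\}$ has $F(\tilde S)\le(1/K+\gamma)F(S^*)$.*

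## 5. Lower Bounds

### 5.1 Surrogates with Exact Reachabilities

Call a surrogate *row-based* if its value at $S$ depends only on $\mathcal G$, $S$ and the rows $(p^*_{u,v})_{u\in S,\,v\in\mathcal V}$. These are the reachabilities that a marketer learns by repeatedly seeding $S$. Both $f$ and $g/\sqrt3$ are row-based.

**Theorem 3.** *For any $K\ge2$, there are two symmetric IC models on one graph, with spreads $F_1$ and $F_2$, and a set $U$ of $K$ nodes, such that*

1. *$p^*_{u,v}$ is the same in both models for all $u\in U$ and $v\in\mathcal V$,*
2. *$F_1(U)>\frac{\sqrt K}{2}F_2(U)$.*

*Consequently, when $\mathcal C$ consists of the subsets of $U$, every row-based surrogate has $\rho<2/\sqrt K$ in the first model.*

The proof is in Appendix C. Together with Theorem 1, this places the best worst-case factor $\rho$ of a row-based surrogate between $1/\sqrt{6K}$ and $2/\sqrt K$.

### 5.2 Algorithms with Approximate Reachabilities

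Theorem 3 concerns the value of a given set. The next result concerns the choice of seeds. The algorithm may read the whole matrix, seed any nodes, randomize, and use unlimited computation.

**Theorem 4.** *Let $K\ge1$, $\varepsilon>0$, $\gamma\in(0,1)$ and $\mathcal C=\{S:|S|\le K\}$. There are a graph $\mathcal G$, a matrix $\hat p$ and a finite family of symmetric IC models on $\mathcal G$ such that*

1. *every model in the family satisfies $p^*\le\hat p\le(1+\varepsilon)p^*$ entrywise,*
2. *for any algorithm that selects $S\in\mathcal C$ from $(\mathcal G,\hat p)$, some model in the family has*
$$\mathbb E\,F(S)\le\left(\frac1{\sqrt{1+\varepsilon K}}+\gamma\right)F(S^*).$$

We now discuss what these bounds settle. By Theorems 2 and 4, for every fixed $\varepsilon>0$ the optimal approximation ratio is $\Theta(1/\sqrt K)$, and Algorithm 1 attains it. Theorem 4 also shows that a constant ratio requires relative accuracy $O(1/K)$.

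The lower bounds do not cover a method that reads the entire matrix exactly. They also do not cover a learner that records which seeds reach a user *in the same cascade*. Such records reveal marginal gains and permit online greedy methods (Streeter and Golovin, 2008). Our bounds describe the cost of reducing the observations to pairwise estimates.

We end the section with the idea behind Theorem 4, whose proof is in Appendix D. Many candidates are attached to a hub, each with probability $q$. Only $K$ of them have an audience of their own. Every candidate reaches about $Kq^2$ audiences through the hub, so having one's own changes the reachabilities by a relative amount of about $1/(Kq^2)$. This is undetectable when $q\approx1/\sqrt{\varepsilon K}$. Yet seeds without an audience all depend on the hub, which reaches only $Kq$ of the $K$ audiences.

## 6. Related Work

To our knowledge, the bound $1/K$ of Vaswani et al. (2017) was the best published guarantee for this parametrization, including on undirected networks. Khanna and Lucier (2014) show that undirected structure improves the ratio of the greedy algorithm when the model is known. De Azevedo and Hennebelle (2026) prove an $O(\sqrt K)$ bound on undirected graphs for a different quantity, the adaptivity gap. Lemonnier et al. (2014) and Khim et al. (2016) bound the spread in terms of edge parameters, which are unavailable in our setting.

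Formula (2) resembles the capacities that estimate connection probabilities on trees (Lyons, 1992) and hitting probabilities of Markov chains (Benjamini et al., 1995). In those settings, joint probabilities factor into pairwise terms. They do not factor on a general graph. Gladkov (2024) bounds three-point connection probabilities by two-point ones on all graphs, and inequality (14) of that paper is a two-seed relative of the first part of Theorem 1.

Our proofs build on two earlier arguments. Splitting a spanning tree and applying the van den Berg–Kesten inequality is the method of the universal tightness theorem of Hutchcroft (2021). Lemma 2 below is a weighted second-moment version of that idea. The chain of inequalities (4) is due to Kozma and Nitzan (2024, Lemmas 1 and 2). We do not use the stronger inequality conjectured in their paper.

Algorithm 1 is a nonnegative form of matching pursuit (Mallat and Zhang, 1993). It is also similar in spirit to the degree discount heuristic of Chen et al. (2009).

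## 7. Conclusion

On undirected IC networks, the factor $K$ lost by the maximum-reachability surrogate can be reduced to order $\sqrt K$. This order is optimal for row-based surrogates, and for all algorithms at fixed relative accuracy. We have not determined the optimal dependence on $\varepsilon$ as $\varepsilon\to0$. We also leave open the best ratio for *selecting* seeds under a matroid constraint when only the rows of the eligible seeds are known, but known exactly.

# Appendices

## A. Proof of Theorem 1

We identify a configuration with its set $\omega$ of live edges. We use two known inequalities.

**BK inequality** (van den Berg and Kesten, 1985). For increasing events $E$ and $E'$, let $E\circ E'$ be the event that $\omega$ contains two disjoint subsets, one in $E$ and the other in $E'$. Then $\mathbb P(E\circ E')\le\mathbb P(E)\,\mathbb P(E')$.

**BHK inequality** (van den Berg, Häggström and Kahn, 2006, Theorem 2.1). Suppose that every $q_e<1$. For a node set $X$, let $\omega_X$ be the set of edges on live paths starting in $X$. Let $X$ and $Y$ be disjoint node sets. Conditioned on there being no live path from $X$ to $Y$, any two functions of $(\omega_X,\omega_Y)$ that increase in $\omega_X$ and decrease in $\omega_Y$ have nonnegative covariance. For $Y=\emptyset$, this is Harris's inequality.

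### A.1 Lower Bound on the Spread

**Lemma 1.** *Consider a finite tree with root $v$ and nonnegative node weights of total $m>0$. There is a path from $v$ to a node of positive weight such that, after its edges are deleted, the squared weights of the components sum to at least $m^2/3$.*

*Proof.* We use induction on the number of nodes. If $v$ has positive weight, take the path with no edges.

Otherwise, among the children of $v$ whose subtrees have positive weight, choose one whose subtree has the least weight $s$. Take the edge to this child, followed by the path that the induction hypothesis gives in its subtree. The component of $v$ then has weight $m-s$, so the sum of squares is at least
$$(m-s)^2+s^2/3.$$
Either $s=m$ or $s\le m/2$. The expression equals $m^2/3$ at $s=m$ and at $s=m/2$, and it is decreasing on $[0,m/2]$. ∎

**Lemma 2.** *If $\mathbf x\ge0$ is supported on $S$, then for every node $v$,*
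$$\mathbb E\,\mathbf x(C_v)^2\le3F(S,v)\,\|\mathbf x\|_P^2.$$

*Proof.* Let $\Psi(\omega)=\sum_C\mathbf x(C)^2$, where the sum is over the clusters of $\omega$. This function is increasing because $\mathbf x\ge0$.

Suppose that $\mathbf x(C_v)^2>3t$ for some $t\ge0$. Applying Lemma 1 to a live spanning tree of $C_v$ gives a live path $\pi$ from $v$ to $S$. Each remaining piece of the tree lies within one cluster of $\omega\setminus\pi$, so $\Psi(\omega\setminus\pi)>t$. The disjoint edge sets $\pi$ and $\omega\setminus\pi$ show that $\{v\leftrightarrow S\}\circ\{\Psi>t\}$ occurs. By the BK inequality,
$$\mathbb P\big(\mathbf x(C_v)^2>3t\big)\le F(S,v)\,\mathbb P(\Psi>t).$$
Integrating over $t\ge0$ and using (1) proves the lemma. ∎

Let $\mathbf x\ge0$ be supported on $S$. Then $\mathbf x(C_v)=0$ unless $v\leftrightarrow S$, so
$$\sum_ux_up^*_{u,v}=\mathbb E\,\mathbf x(C_v)\overset{(a)}\le\sqrt{F(S,v)\,\mathbb E\,\mathbf x(C_v)^2}\overset{(b)}\le\sqrt3\,F(S,v)\,\|\mathbf x\|_P,$$
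where (a) is the Cauchy–Schwarz inequality and (b) is Lemma 2. Summing over $v\in Z$ proves the first part of Theorem 1.

### A.2 Upper Bound on the Spread

**Lemma 3.** *Let $\nu_u=F_Z(S)-F_Z(S\setminus\{u\})$ for $u\in S$, and let $\nu_u=0$ otherwise. Then $(P\boldsymbol\nu)_w\le\chi^Z_w$ for every $w\in S$.*

*Proof.* By linearity, we may take $Z=\{v\}$. Then $\nu_u=\mathbb P(C_v\cap S=\{u\})$. Both sides of the claim are polynomials in the edge probabilities, so we may assume that every $q_e<1$.

For nonempty $X\subseteq S$, define three events:

- $D_X$: no node of $X$ is connected to $S\setminus X$;
- $I_X$: $D_X$ holds and no two nodes of $X$ are connected;
- $B_X$: $D_X$ holds and all nodes of $X$ are connected to each other.

The first two have positive probability. Whenever $\mathbb P(B_X)>0$, we have
$$
\begin{aligned}
\sum_{u\in X}\nu_u
&\overset{(a)}\le\sum_{u\in X}\mathbb P(v\leftrightarrow u\mid D_{\{u\}})
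\overset{(b)}\le\sum_{u\in X}\mathbb P(v\leftrightarrow u\mid I_X)\\
&\overset{(c)}=\mathbb P(v\leftrightarrow X\mid I_X)
\overset{(d)}\le\mathbb P(v\leftrightarrow X\mid D_X)
\overset{(e)}\le\mathbb P(v\leftrightarrow X\mid B_X).
\end{aligned}\tag{4}
$$

Step (a) holds because $\nu_u=\mathbb P(\{v\leftrightarrow u\}\cap D_{\{u\}})$.

For (b), write $I_X=D_{\{u\}}\cap Q$, where $Q$ says that no node of $X\setminus\{u\}$ is connected to another node of $S\setminus\{u\}$. The event $Q$ is decreasing in $\omega_{S\setminus\{u\}}$, and $\{v\leftrightarrow u\}$ is increasing in $\omega_{\{u\}}$. By the BHK inequality, they are positively correlated given $D_{\{u\}}$.

Step (c) holds because the events $\{v\leftrightarrow u\}$, $u\in X$, are disjoint on $I_X$.

Steps (d) and (e) follow from the BHK inequality given $D_X$. The event $\{v\leftrightarrow X\}$ is increasing in $\omega_X$. The extra condition in $I_X$ is decreasing in $\omega_X$, and the extra condition in $B_X$ is increasing in $\omega_X$.

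Now fix $w\in S$. For $X\ni w$, the event $B_X$ equals $\{C_w\cap S=X\}$, so these events partition the sample space. By (4),
$$p^*_{w,v}=\sum_{X\ni w}\mathbb P(B_X\cap\{v\leftrightarrow X\})\ge\sum_{X\ni w}\mathbb P(B_X)\sum_{u\in X}\nu_u=\sum_{u\in S}p^*_{w,u}\nu_u.\qquad∎$$

We prove the second part of Theorem 1 by induction on $|S|$. If $|S|=1$, then $g_Z(S)=F_Z(S)$. Otherwise, let $u\in S$ minimize $\nu_u$.

If $\boldsymbol\nu\ne0$, Lemma 3 gives $0<\|\boldsymbol\nu\|_P^2\le\langle\boldsymbol\nu,\boldsymbol\chi^Z\rangle$. Taking $\mathbf x=\boldsymbol\nu$ in (2), we obtain
$$g_Z(S)^2\ge\langle\boldsymbol\nu,\boldsymbol\chi^Z\rangle\ge\nu_u\sum_{w\in S}\chi^Z_w\ge\nu_uF_Z(S),$$
where the last step is the union bound. The resulting inequality also holds if $\boldsymbol\nu=0$. Therefore
$$F_Z(S)^2-F_Z(S\setminus\{u\})^2\le2\nu_uF_Z(S)\le2g_Z(S)^2.$$
By the induction hypothesis and the monotonicity of $g_Z$, we have $F_Z(S\setminus\{u\})^2\le(2|S|-3)\,g_Z(S)^2$. Adding the two bounds proves the second part.

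Finally, $g(S^*)/\sqrt3\ge F(S^*)/\sqrt{6K}$, which gives the bound on $\rho$. ∎

## B. Proof of Theorem 2

Let $\mathbf x$ and $\mathbf r$ be the final vectors of Algorithm 1, and let $\hat\chi_u=\sum_v\hat p_{u,v}$. Put $\alpha=\|\mathbf x\|_2$ and $\beta=\|\mathbf x\|_P$. Since $x_{u_1}\ge1$, we have $0<\alpha\le\beta$.

### B.1 The Selected Set

If $x_{u_k}>0$, then $\hat\chi_{u_k}=x_{u_k}+\sum_{j<k}x_{u_j}\hat p_{u_j,u_k}$. Since $\hat p\ge p^*$, it follows that
$$\langle\mathbf x,\hat{\boldsymbol\chi}\rangle\ge\alpha^2+\sum_{j<k}x_{u_j}x_{u_k}p^*_{u_j,u_k}=\frac{\alpha^2+\beta^2}2.$$
On the other hand, (3), Theorem 1 and $\|\mathbf x\|_1\le\sqrt K\beta$ give
$$\langle\mathbf x,\hat{\boldsymbol\chi}\rangle\le\Gamma\langle\mathbf x,\boldsymbol\chi\rangle+n\delta\|\mathbf x\|_1\le\sqrt3\,\beta\left(\Gamma F(\hat S)+n\delta\sqrt K\right).$$
By the AM–GM inequality, $2\alpha\beta\le(\sqrt2+1)\alpha^2+(\sqrt2-1)\beta^2$. This rearranges to $\alpha+\beta\le(1+\sqrt2)(\alpha^2+\beta^2)/(2\beta)$. Combining the three bounds,
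$$\alpha+\beta\le\sqrt3\,(1+\sqrt2)\left(\Gamma F(\hat S)+n\delta\sqrt K\right). \tag{5}$$

### B.2 The Optimal Set

List $S^*$ as $b_1,b_2,\dots$ in decreasing order of final residual, and fix $k\le|S^*|$. At the start of round $k$, the set $\hat S$ has $k-1$ elements. By the matroid exchange property, some $b_j$ with $j\le k$ can be added to it. Residuals never increase, so $x_{u_k}\ge\max\{r_{b_k},0\}$.

Hence, for any $\mathbf y\ge0$ supported on $S^*$, the Cauchy–Schwarz inequality gives $\langle\mathbf y,\mathbf r\rangle\le\alpha\|\mathbf y\|_2$. Thus
$$
\begin{aligned}
\langle\mathbf y,\boldsymbol\chi\rangle\le\langle\mathbf y,\hat{\boldsymbol\chi}\rangle
&=\langle\mathbf y,\mathbf r\rangle+\sum_{u,w}x_u\hat p_{u,w}y_w\\
&\le\alpha\|\mathbf y\|_2+\Gamma\,\mathbf x^\top P\mathbf y+\delta\|\mathbf x\|_1\|\mathbf y\|_1\\
&\le(\alpha+\Gamma\beta+K\delta\alpha)\,\|\mathbf y\|_P.
\end{aligned}
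$$
The last step uses that $P$ is positive semi-definite, that both supports have size at most $K$, and that $\|\mathbf y\|_2\le\|\mathbf y\|_P$.

It follows that $g(S^*)\le(\Gamma+K\delta)(\alpha+\beta)$. Theorem 1 gives $F(S^*)\le\sqrt{2K}\,g(S^*)$. The result now follows from (5), because $\sqrt6\,(1+\sqrt2)<6$. ∎

## C. Proof of Theorem 3

The *core* of the graph consists of $U$ and two hubs $a$ and $b$. Each $u\in U$ is joined to $a$ with probability $q=K^{-1/2}$ and to $b$ with probability $\eta=K^{-2}$.

Let $p_a$ and $p_b$ be the probabilities that a given $u\in U$ is connected in the core to $a$ and to $b$, respectively. Clearly $p_a\ge q$. A simple path from $u$ to $b$ is either the direct edge or has the form $u,a,u',b$. So
$$p_b\le\eta\big(1+(K-1)q^2\big)=\eta\,(2-1/K),$$
and hence
$$\theta:=p_b/p_a\le\eta\sqrt K\,(2-1/K)<1.$$

Add a block of $W$ nodes, joined in a path by edges of probability $1$. One node $t$ of the block has edges to $a$ and $b$, with probabilities
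$$\text{model 1: }\ q_{ta}=0,\ q_{tb}=1;\qquad\text{model 2: }\ q_{ta}=\theta,\ q_{tb}=0.$$
In each model the block is attached to the core at a single node, so it does not affect connections within the core. The reachability from $u\in U$ to any block node is $p_b$ in model 1 and $\theta p_a=p_b$ in model 2. This proves the first claim.

For the second claim, note that $F_2(U,t)\le\theta$, whereas
$$F_1(U,t)=1-(1-\eta)^K\ge K\eta\left(1-\frac{(K-1)\eta}2\right)>K\eta\left(1-\frac1{2K}\right)\ge\frac{\sqrt K}2\,\theta.$$
Since $F_1(U)\ge WF_1(U,t)$ and $F_2(U)\le K+2+W\theta$, the claim holds for large $W$.

A row-based surrogate takes the same value in both models at each $S\subseteq U$. This value is at most $F_2(S)\le F_2(U)<2F_1(U)/\sqrt K$. ∎

## D. Proof of Theorem 4

### D.1 Construction

Let $q_0=(1+\varepsilon K)^{-1/2}$. Fix $q$ with $q_0<q<\min\{1,q_0+\gamma/4\}$, an integer $N\ge4K/\gamma$, and a number $L\ge4(N+K+1)/\gamma$.

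The graph has a hub $a$, a set $U$ of $N$ *candidates*, and a set $T$ of $W$ *followers*. Every candidate is adjacent to the hub and to every follower. We let $W\to\infty$ with the other parameters fixed. All $o(1)$ terms refer to this limit and are uniform over models and seed sets.

There is one model for each $A\subseteq U$ with $|A|=K$, and we write $F^A$ for its spread. In this model:

- each edge at the hub has probability $q$;
- each edge between $A$ and $T$ has probability $\eta=L/W$;
- all other edges have probability $0$.

Let $E$ be the event that some follower has at least two live edges. Then $\mathbb P(E)\le\zeta:=WK^2\eta^2=o(1)$.

### D.2 The Reachabilities Are Close

Let $\hat p$ be the entrywise maximum of $p^*$ over the family. We show that for large $W$, each entry varies over the family by a factor of at most $1+\varepsilon$. There are three cases.

*Both nodes lie in $\{a\}\cup T$.* By symmetry, the entry does not depend on $A$.

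*Both nodes lie in $\{a\}\cup U$.* Let $p^0_{u,w}\in\{1,q,q^2\}$ be their reachability using only the edges at the hub. Outside $E$, no live path has a follower as an interior node. Hence $p^0_{u,w}\le p^*_{u,w}\le p^0_{u,w}+\zeta$, and the entry varies by a factor $1+o(1)$.

*The nodes are $u\in U$ and $t\in T$.* Define
$$s_u=\sum_{w\in A}p^0_{u,w}=\begin{cases}1+(K-1)q^2,&u\in A,\\ Kq^2,&u\notin A.\end{cases}$$
Then
$$\eta(1-\eta)^{K-1}s_u\le p^*_{u,t}\le\eta\,(s_u+K\zeta). \tag{6}$$
For the lower bound, sum over $w\in A$ the disjoint events that $tw$ is the only live edge at $t$ and that $w$ is connected to $u$ using only hub edges. For the upper bound, note that a simple live path from $t$ to $u$ begins with an edge $tw$, where $w\in A$, and then avoids $t$. The existence of such a continuation is independent of that edge and has probability at most $p^*_{w,u}$.

By (6), the entry varies by a factor of at most
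$$\frac{1+(K-1)q^2}{Kq^2}+o(1)=1+\frac{q^{-2}-1}K+o(1).$$
Since $q>q_0$, this is less than $1+\varepsilon$ for large $W$.

### D.3 No Seed Set Is Good on Average

In model $A$, the optimal spread is at least
$$F^A(A)\ge W\big(1-(1-\eta)^K\big)=KL\,(1-o(1)). \tag{7}$$

Fix any $S$ with $|S|\le K$, and let $w\in A\setminus S$. If the edge $wa$ is not live and $E$ does not occur, then the cluster of $w$ consists of $w$ and the followers joined directly to it. One of these followers is a seed with probability at most $K\eta$. Therefore
$$F^A(S,w)\le q+\zeta+K\eta=q+o(1).$$
For a follower $t\notin S$, the argument for the upper bound in (6) gives $F^A(S,t)\le\eta\sum_{w\in A}F^A(S,w)$. Counting the hub, the candidates and the seeded followers in full, we obtain
$$F^A(S)\le N+K+1+L\big(|A\cap S|+Kq+o(1)\big).$$

Now choose $A$ uniformly at random. Then $\mathbb E|A\cap S|\le K^2/N$, so
$$\frac{\mathbb E_A F^A(S)}{KL}\le\frac{N+K+1}{KL}+\frac KN+q+o(1)\le q_0+\frac{3\gamma}4+o(1).$$
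The input $(\mathcal G,\hat p)$ does not depend on $A$. The same bound therefore holds when $S$ is the random output of any algorithm, and some $A$ does no better than the average. Comparing with (7) and taking $W$ large completes the proof. ∎

## E. Proof of Proposition 1

Use the construction of Appendix D without the hub, with $N=K$ and $A=U$. Add $K-1$ separate blocks, each a path of $B=2K+1$ nodes with edges of probability $1$. Let $L\ge B$.

For $u\in U$ and distinct followers $s$ and $t$, the direct edge $ut$ and the argument for the upper bound in (6) give
$$\eta\le p^*_{u,t}\le\eta(1+K\zeta),\qquad p^*_{s,t}\le K\eta^2(1+K\zeta).$$
Let $S$ have size at most $K$ and meet $j$ blocks. Put $i=1$ if $S$ meets $U$, and $i=0$ otherwise. As targets, the candidates and the seeded followers contribute at most $2K$ to $f$. Since $W\eta=L$ and $W\eta^2=o(1)$,
$$jB+iL\le f(S,p^*)\le jB+iL+2K+o(1).$$

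For large $W$, every maximizer $\tilde S$ therefore has $j=K-1$ and $i=1$. It consists of one candidate and one node of each block. These seeds lie in different components of the graph, so
$$F(\tilde S)=f(\tilde S,p^*)\le L+(K-1)B+2K+o(1).$$
By (7), $F(S^*)\ge KL(1-o(1))$. Taking first $L$ and then $W$ large makes the ratio at most $1/K+\gamma$. ∎
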